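# THE EXPONENT 4/3 FOR APPROXIMATE PROXIMAL POINT ALGORITHMS WITH DEFINABLE OPERATORS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a semialgebraic maximal monotone operator on $\mathbb R^d$ with a zero $x^*$. We study the relaxed proximal point algorithm with constant parameters and arbitrary errors. For every $p>4/3$, the $\ell^p$ norm of the steps is at most a constant times the sum of $\|x_0-x^*\|$ and the $\ell^1$ norm of the errors. This can fail for every $p<4/3$, and for general monotone operators it can fail for every $p<2$. On bounded sets the estimate extends to all o-minimal structures. It yields an accuracy criterion with no summable tolerance and no correcting step: bounded iterates converge if the errors are $o(s_n^\gamma)$, where $s_n$ is the step and $\gamma>4/3$. No exponent below $4/3$ has this property.

*Mathematics Subject Classification*: 47J25, 47H05, 14P10, 03C64.

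*Key words and phrases*: Proximal point algorithms, Monotone operators, Inexact methods, O-minimal structures.

## 1. Introduction

Let $T$ be a maximal monotone operator on the Euclidean space $\mathbb R^d$, and suppose that $S=T^{-1}(0)$ is nonempty. The inexact proximal point algorithm looks for a point of $S$ through the recursion

$$x_n+e_{n+1}\in\tilde x_{n+1}+c_nT(\tilde x_{n+1}),\qquad x_{n+1}=x_n+\lambda_n(\tilde x_{n+1}-x_n).\tag{1}$$

Here $e_{n+1}$ is the error made in solving the subproblem. We call $s_n=\|\tilde x_{n+1}-x_n\|$ the step. The basic practical question is how large the errors may be.

Rockafellar [18] proved convergence for summable errors, and Eckstein and Bertsekas [10] added relaxation. Luque [17] bounded the error by a power of the step times a summable factor. Han and He [12] used the criterion

$$\|e_{n+1}\|\le\eta_ns_n,\qquad\sum_{n=0}^\infty\eta_n^2<\infty,\tag{2}$$

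and Ceng, Wu and Yao carried it over to (1).

**Theorem 1.1.** [7, Theorem 3.1]. *Suppose that $\inf c_n>0$, that $0<\inf\lambda_n\le\sup\lambda_n\le1$, and that (2) holds. Then, in any real Hilbert space, $\{x_n\}$ converges weakly to a point of $S$.*

Larger errors have been admitted by changing the method or the problem. Solodov and Svaiter [19, 20] allow a constant relative error but add a correcting step, which cannot be dropped [11]. Le, Mordukhovich and Théra [14] handle nonsummable errors by Tikhonov regularization. Attouch, Bolte and Svaiter [2] allow a constant relative error in tame minimization, where the objective is available as a merit function.

For a general monotone operator the standard merit function is the distance to a zero $x^*$. It gives the case $p=2$ of the estimate

$$\Big(\sum_{n=0}^Ns_n^p\Big)^{1/p}\le C\Big(\|x_0-x^*\|+\sum_{n=0}^N\|e_{n+1}\|\Big).\tag{3}$$

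Hölder's inequality turns this case into criterion (2). It also corresponds to the residual order $n^{-1/2}$ in the theory of inexact fixed point iterations [5, 16]. A smaller $p$ would improve both.

Many operators met in applications are semialgebraic, or at least definable in an o-minimal structure. Semialgebraic operators satisfy Hölder error bounds, from which Li and Mordukhovich [15] and Borwein, Li and Tam [4] derived convergence rates. Those rates depend on the Hölder exponent, which can be arbitrarily small.

In this paper we determine the critical exponent in (3) for the whole semialgebraic class. We assume throughout that the dimension is finite and that $c_n$ and $\lambda_n$ are constant.

* For semialgebraic $T$, estimate (3) holds for every $p>4/3$, with no hypothesis on the errors. On bounded sets the same is true in every o-minimal structure. The result is proved for all definable averaged maps with a fixed point (Theorem 3.1).
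* On each ball about a fixed point, such a map has a Lipschitz merit function that decreases by at least the $p$-th power of the step (Corollary 3.2).
* For definable $T$, bounded iterates converge if $\|e_{n+1}\|=o(s_n^\gamma)$ with $\gamma>4/3$. They also converge if the square in (2) is replaced by any power $q<4$. For semialgebraic $T$, boundedness need not be assumed once the first test is normalized (Theorem 3.2).
* The thresholds $4/3$ and $4$ are optimal for semialgebraic operators. Without definability, (3) fails for every $p<2$, already in the plane (Theorem 3.3).

We do not settle the endpoint cases $p=\gamma=4/3$ and $q=4$.

The obstacle to (3) is slow rotation, which small errors can sustain for a long time. If a definable operator has arbitrarily slow rotations that lose almost no energy, then it has a continuous family of them with varying period. Monotonicity between neighboring members of this family forces a definite loss. Most of the proof consists in finding such a rotation in an arbitrary inexact orbit, where it may occupy a very small fraction of the time.

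## 2. Algorithms and Preliminaries

Fix $c>0$ and $\lambda\in(0,2)$, and write $J_c=(I+cT)^{-1}$.

**Algorithm 2.1.**

(i) Take any $x_0\in\mathbb R^d$.

(ii) Compute $\tilde x_{n+1}=J_c(x_n+e_{n+1})$ with some error $e_{n+1}$, and put $s_n=\|\tilde x_{n+1}-x_n\|$.

(iii) Put $x_{n+1}=x_n+\lambda(\tilde x_{n+1}-x_n)$.

A map $F:\mathbb R^d\to\mathbb R^d$ is *averaged* if, with $G=I-F$ and some $\nu>0$,

$$\|Fx-Fy\|^2+\nu\|Gx-Gy\|^2\le\|x-y\|^2\qquad\text{for all }x,y.\tag{4}$$

**Remark 2.1.** The map $F=I+\lambda(J_c-I)$ is averaged and its fixed point set is $S$; see [3]. Since $J_c$ is nonexpansive, Algorithm 2.1 satisfies

$$\|x_{n+1}-Fx_n\|\le\lambda\|e_{n+1}\|,\qquad\big|s_n-\lambda^{-1}\|Gx_n\|\big|\le\|e_{n+1}\|.\tag{5}$$

We fix an o-minimal structure on the real field [8, 9], and call an operator *definable* if its graph belongs to it. If $T$ is definable, so is $F$. The structure is *polynomially bounded* if every definable function of one variable is $O(t^A)$ at $+\infty$ for some $A$. The semialgebraic sets form such a structure. There are also o-minimal structures containing the exponential function.

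**Lemma 2.1.** (see [8, 9]).

(i) *A set described by a first-order formula in definable sets is definable. A definable family of nonempty sets has a definable selection.*

(ii) *A definable function on a half-line $(t_0,\infty)$ is eventually $C^1$ and monotone, and its derivative is definable.*

(iii) *The members of a definable family of functions on intervals are piecewise monotone, with a uniformly bounded number of pieces.*

**Remark 2.2.** If $f$ is definable and bounded, then $tf'(t)\to0$ as $t\to\infty$. Indeed, the limit exists by (ii), and a nonzero limit would make $f$ unbounded. Similarly, if $t^{-A}\le f(t)\le t^A$ for large $t$, then $tf'(t)/f(t)$ has a finite limit. In that case $f(t)\asymp f(h)$ for $t\in[h,2h]$, where $\asymp$ means that the ratio lies between two positive constants.

For the rest of this section, $F$ is a definable averaged map with $F(0)=0$. Put $F_r(x)=F(rx)/r$. Let $\mathcal R=(0,\infty)$ if the structure is polynomially bounded, and otherwise let $\mathcal R$ consist of one radius. We work with $F_r$, $r\in\mathcal R$, and write $G=I-F_r$. Constants never depend on the choice of $r\in\mathcal R$.

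Put

$$g(x,y)=\langle Gx-Gy,x-y\rangle,\qquad a(x,y)=\|x-y\|-\|F_rx-F_ry\|.$$

Since $\|x-y\|^2-\|F_rx-F_ry\|^2=2g(x,y)-\|Gx-Gy\|^2$, inequality (4) gives

$$\tfrac12\|Gx-Gy\|^2\le g(x,y)\le(1+\nu^{-1})\|x-y\|\,a(x,y).\tag{6}$$

We shall average points of the graph of $G$, as in the transportation formula for enlargements [6]. Let

$$\hat x=(x,Gx,\langle x,Gx\rangle),\qquad\mathcal C=\operatorname{conv}\{\hat x:x\in\mathbb R^d\}\subset\mathbb R^{2d+1}.$$

By Carathéodory's theorem, $\mathcal C$ is definable. Write $P=(X(P),W(P),\ell(P))$, and set

$$[P,P']=\langle X(P),W(P')\rangle+\langle X(P'),W(P)\rangle,\qquad D(P,P')=\ell(P)+\ell(P')-[P,P'].$$

The function $D$ is affine in each argument, and $D(\hat x,\hat y)=g(x,y)$. By (6) and convexity,

$$D(P,P')\ge\tfrac12\|W(P-P')\|^2\ge0\qquad(P,P'\in\mathcal C).\tag{7}$$

Direct expansion gives

$$[P_1-P_2,P_3-P_4]=D(P_1,P_4)+D(P_2,P_3)-D(P_1,P_3)-D(P_2,P_4).\tag{8}$$

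For $P,P'\in\mathcal C$, we say that $P$ *dominates $P'$ with weight* $\omega\in(0,1]$ if $P=\omega P'+(1-\omega)P''$ for some $P''\in\mathcal C$. The same then holds with any smaller weight, and $D(P',\cdot)\le\omega^{-1}D(P,\cdot)$ on $\mathcal C$.

Fix an integer $m\ge1$ and a number $\kappa\in(0,1)$. A *configuration* for $F_r$ consists of positive numbers

$$h\ge1,\quad\rho,\quad\tau_1,\dots,\tau_m,\quad Q_0\le\dots\le Q_m$$

and points $P_0,\dots,P_m,Z_1,\dots,Z_4\in\mathcal C$ with the following properties, where $\Omega=\rho^2/h$.

**(C1)** $\|X(P_0)\|\le1$, $\|W(P_0)\|\le Q_0$ and $\ell(P_0)\le Q_0$.

**(C2)** For $1\le j\le m$, the point $P_{j-1}$ dominates $P_j$ with weight $Q_{j-1}/Q_j$, and
$$\|X(P_j-P_{j-1})\|\le\tau_j,\qquad\|W(P_j-P_{j-1})\|\le Q_j/\tau_j.$$

**(C3)** The point $P_m$ dominates each $Z_i$ with weight $\kappa$, and for all $i,l$,
$$\|X(Z_i-Z_l)\|\le\rho,\qquad\|W(Z_i)\|\le\frac{\rho}{\kappa h},\qquad|\langle X(Z_1-Z_2),W(Z_3-Z_4)\rangle|\ge\kappa\Omega.$$

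**(C4)** $\Omega\le Q_m$.

The *loss* of the configuration is $\Gamma=D(P_m,P_m)$. The configuration is *moderate* if $\rho$, all $\tau_j$ and all $Q_j$ lie in $[h^{-2m},h^{2m}]$.

Condition (C3) describes a turn of radius about $\rho$ made in about $h$ steps. Conditions (C1) and (C2) link this turn to an approximate zero of $G$. The next lemma is the only place where definability is used. As in Kurdyka's proof of the gradient inequality [13], we follow a definable curve of nearly worst cases.

**Lemma 2.2.**

(i) *Every configuration satisfies $\Gamma\ge\kappa^4\Omega/(2h)$.*

(ii) *There is $c_1=c_1(F,\mathcal R,m,\kappa)>0$ such that every moderate configuration for any $F_r$, $r\in\mathcal R$, satisfies $\Gamma Q_m\ge c_1\Omega^2$.*

*Proof.* By (C3), $\|W(Z_3-Z_4)\|\ge\kappa\rho/h$ and $\Gamma\ge\kappa^2D(Z_3,Z_4)$. So (7) gives (i).

Suppose that (ii) fails. Let $\beta(h)$ be the infimum of $\Gamma Q_m/\Omega^2$ over all $r\in\mathcal R$ and all moderate configurations with the given $h$, whenever there are any. This function is definable, and $\beta(h)\ge\kappa^4/(2h)$ by (i) and (C4). Its infimum is zero, so it is defined on a half-line and tends to $0$. For each large $h$, select definably a radius $r(h)$ and a moderate configuration whose ratio is at most $2\beta(h)$.

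Multiply the components $X,W$ and the numbers $\rho,\tau_j$ by $r$, and multiply $\ell$ and $Q_j$ by $r^2$. All the points now lie in the single set $\mathcal C$ belonging to $F$. Conditions (C2)–(C4) and the ratio are unchanged, while (C1) becomes

$$\|X(P_0)\|\le r,\qquad\|W(P_0)\|\le Q_0/r,\qquad\ell(P_0)\le Q_0.$$

By moderation and the choice of $\mathcal R$, each of $r,\rho,\tau_j,Q_j$ lies between two powers of $h$. By Remark 2.2, each changes by at most a constant factor on $[h,2h]$. We reach a contradiction in three steps.

**Step 1.** We claim that

$$D(P_j(t),P_j(t'))\le CQ_j(h)\qquad\text{for }t,t'\in[h,2h].\tag{9}$$

For $j=0$ this follows from the rescaled (C1). Let unprimed and primed letters denote values at $t$ and $t'$. By (7), (8) and (C2),

$$\begin{aligned}D(P_j,P_j')&\le D(P_j,P_{j-1}')+D(P_{j-1},P_j')+\big|[P_j-P_{j-1},P_j'-P_{j-1}']\big|\\&\le\Big(\frac{Q_j}{Q_{j-1}}+\frac{Q_j'}{Q_{j-1}'}\Big)D(P_{j-1},P_{j-1}')+\frac{\tau_j}{\tau_j'}Q_j'+\frac{\tau_j'}{\tau_j}Q_j.\end{aligned}$$

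The claim follows by induction.

**Step 2.** Fix $\epsilon\in(0,1)$ and put $\delta=\epsilon\,\Omega(h)/Q_m(h)\le\epsilon$. Below, $C$ is independent of $\epsilon$, and $o(\cdot)$ refers to $h\to\infty$ with $\epsilon$ fixed. Since $\beta\to0$, we have $\Gamma(t)=o(\delta\Omega(h))$ uniformly on $[h,2h]$. We claim that there are $t$ and $t'=t+\delta h$ in $[h,2h]$ such that

$$D(P_m(t),P_m(t'))\le(C\epsilon+o(1))\,\delta\,\Omega(h).\tag{10}$$

Consider the compact set $\{P_m(t)-P_m(h):h\le t\le2h\}$. Among the bases of its span that it contains, choose one, $U_1,\dots,U_k$, of maximal volume. By Cramer's rule,

$$P_m(t)-P_m(h)=\sum_i\zeta_i(t)U_i,\qquad|\zeta_i(t)|\le1.$$

By (8) and (9), $|[U_i,U_l]|\le CQ_m(h)$.

The functions $\zeta_i$ belong to a definable family with parameters $h,U_1,\dots,U_k$. By Lemma 2.1(iii), their total variations are bounded independently of $h$. Among $\lfloor1/\delta\rfloor$ consecutive intervals of length $\delta h$ there is therefore one, $[t,t']$, with $\sum_i|\zeta_i(t')-\zeta_i(t)|\le C\delta$. For this interval, (8) gives

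$$2D(P_m,P_m')=[P_m-P_m',P_m-P_m']+\Gamma(t)+\Gamma(t')\le C\delta^2Q_m(h)+o(\delta\Omega(h)).$$

This proves (10).

**Step 3.** Along the curve, define

$$y_1=\frac{X(Z_1-Z_2)}{\rho},\quad y_2=\frac{X(Z_3-Z_4)}{\rho},\quad w_1=\frac{t\,W(Z_1-Z_2)}{\rho},\quad w_2=\frac{t\,W(Z_3-Z_4)}{\rho}.$$

These are bounded definable functions of $t$, and $|\langle y_1,w_2\rangle|\ge\kappa$. By Remark 2.2 they change by $o(\delta)$ between the points $t,t'$ of Step 2. We have

$$[Z_1'-Z_2',Z_3-Z_4]=\frac{\rho\rho'}{t'}\Big(\frac{t'}{t}\langle y_1',w_2\rangle+\langle y_2,w_1'\rangle\Big).$$

By (8) and domination, the left side has absolute value at most $2\kappa^{-2}D(P_m',P_m)$. Also $\rho\rho'/t'\asymp\Omega(h)$. Hence (10) yields

$$\Big|\frac{t'}{t}\langle y_1,w_2\rangle+\langle y_2,w_1\rangle\Big|\le(C\epsilon+o(1))\delta.$$

The same computation with $t'$ replaced by $t$ gives

$$|\langle y_1,w_2\rangle+\langle y_2,w_1\rangle|\le C\,\Gamma(t)/\Omega(h)=o(\delta).$$

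Subtracting, and using $t'/t-1\ge\delta/2$, we obtain $\kappa/2\le C\epsilon+o(1)$. This is false for small $\epsilon$ and large $h$. ■

We now turn to inexact orbits. For a sequence $\{x_n\}$, call $\xi_n=x_{n+1}-F_rx_n$ its *defects*. A *cycle of period $N$ and budget $\mathcal E$* is an $N$-periodic sequence $\{x_n\}_{n\in\mathbb Z}$ in the closed unit ball such that

$$\sum_n\|\xi_n\|\le\mathcal E,\qquad1/N\le\mathcal E\le5.$$

For cycles, $\sum_n$ and the $\ell^{3/2}$ norm $\|\cdot\|_{3/2}$ are taken over one period. For an integer $H\ge1$ put

$$\Delta_H(n)=\operatorname{diam}\{x_n,\dots,x_{n+H}\},\qquad E_H(n)=\sum_{k=n}^{n+H-1}\|\xi_k\|,\qquad\bar P_H(n)=\frac1H\sum_{k=n}^{n+H-1}\hat x_k.$$

Write $X_H(n)$ and $W_H(n)$ for the first two components of $\bar P_H(n)$. Then $\sum_nE_H(n)\le H\mathcal E$, and

$$HW_H(n)=x_n-x_{n+H}+\sum_{k=n}^{n+H-1}\xi_k,\qquad\|W_H(n)\|\le\frac{\Delta_H(n)+E_H(n)}{H}.\tag{11}$$

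Finally, let

$$M=\max_{h\ge1}\frac1h\sum_n\|x_{n+h}-x_n\|^{3/2}.$$

By periodicity, the maximum is attained at an integer $h\le N$.

**Lemma 2.3.** *Every cycle satisfies, for all integers $u$ and $H\ge1$,*

$$\sum_na(x_n,x_{n+u})\le2\mathcal E,\tag{12}$$

$$\Big\|\sum_nGx_n\Big\|\le\mathcal E,\qquad\sum_n\langle x_n,Gx_n\rangle\le(1+\nu^{-1})\mathcal E,\tag{13}$$

$$\sum_n\Delta_H(n)^{3/2}\le CH(M+\mathcal E).\tag{14}$$

*Proof.* We have

$$\|x_{k+1}-x_{l+1}\|\le\|x_k-x_l\|-a(x_k,x_l)+\|\xi_k\|+\|\xi_l\|.\tag{15}$$

Summation over a period gives (12). Comparison with the fixed point $0$ gives $\sum_na(x_n,0)\le\mathcal E$ in the same way. Together with (6) and (11), this proves (13).

Let $f(k)=H^{-1}\sum_{u=1}^{2H}\|x_{k+u}-x_k\|$, so that $\|f\|_{3/2}\le2(2HM)^{2/3}$. Take $k,l\in[n,n+H]$. Averaging the triangle inequality through $x_j$ over $n+H<j\le n+2H$ gives $\|x_k-x_l\|\le f(k)+f(l)$. By (15), $f(k)\le f(n)+4E_{3H}(n)$, and likewise for $l$. Since $\Delta_H\le2$, it follows that

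$$\Delta_H(n)\le2f(n)+\min\{2,8E_{3H}(n)\}.$$

Thus $\Delta_H^{3/2}\le C(f^{3/2}+E_{3H})$, which gives (14). ■

**Lemma 2.4.** *For each $m\ge1$ there is $C_1=C_1(F,\mathcal R,m)$ such that every cycle of period $N=B^m$, with $B\ge2$ an integer, satisfies $M\le C_1B\mathcal E$.*

*Proof.* Suppose that $M>C_1B\mathcal E$, where $C_1\ge1$ will be taken large. No other constant in this proof depends on $C_1$. Let $h\le N$ attain the maximum that defines $M$, and put $L=(hM)^{2/3}$. We construct a configuration that contradicts Lemma 2.2.

**Step 1.** We find many windows that contain a turn. Put

$$u_n=x_n-2x_{n+h}+x_{n+2h},\qquad\rho(n)=\Delta_{3h}(n)+E_{3h}(n)+N^{-2}.$$

Since $u_n=(x_{n+2h}-x_n)-2(x_{n+h}-x_n)$, the maximality of $h$ gives

$$\|u\|_{3/2}\ge(2-2^{2/3})L\ge2L/5.$$

We also have $\|u_n\|\le2\rho(n)$, $E_{3h}\le15$ and $\rho\le18$. From (14) and $M\ge\mathcal E\ge1/N$ we get $\|\rho\|_{3/2}\le CL$.

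Let $K=10^4$ and $h_*=\lceil h/K\rceil$. Consider the five points

$$\bar P_{h_*}(n),\quad\bar P_{h_*}(n+h),\quad\bar P_{h_*}(n+2h),\quad\bar P_h(n),\quad\bar P_h(n+h).$$

The point $\bar P_{3h}(n)$ dominates each of them with weight $1/(3K)$. Their $X$-components are within $\rho(n)$ of each other. By (11), their $W$-components have norm at most $K\rho(n)/h$. Put

$$u_n'=X_{h_*}(n)-2X_{h_*}(n+h)+X_{h_*}(n+2h),\qquad u_n''=h\big(W_h(n)-W_h(n+h)\big),$$

and let $b_n=\|u_n'-u_n\|+\|u_n''-u_n\|$.

The lags occurring in $X_{h_*}(n)-x_n$ are less than $h/K$, so $\|X_{h_*}-x\|_{3/2}\le K^{-2/3}L$. By (11), $\|u_n''-u_n\|\le E_{3h}(n)$. Hence, for large $C_1$,

$$\|b\|_{3/2}\le\big(4K^{-2/3}+C(\mathcal E/M)^{2/3}\big)L\le L/40.$$

Fix a constant $c_0>0$ with $c_0\|\rho\|_{3/2}\le L/10$, and let

$$\mathcal N=\{n:\|u_n\|\ge4b_n+c_0\rho(n)\}.$$

The restriction of $u$ to the complement of $\mathcal N$ has norm at most $L/5$. Its restriction to $\mathcal N$ therefore has norm at least $L/5$, and

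$$\sum_{n\in\mathcal N}\rho(n)^{3/2}/h\ge10^{-3/2}M\ge M/32.\tag{16}$$

For $n\in\mathcal N$ we have $\langle u_n',u_n''\rangle\ge\|u_n\|^2/2\ge c_0^2\rho(n)^2/2$. Split $u_n'$ into two differences of consecutive $X$-components. One of them has an inner product with $W_h(n)-W_h(n+h)$ of absolute value at least $c_0^2\rho(n)^2/(4h)$. Thus four of the five points satisfy (C3), with

$$P_m=\bar P_{3h}(n),\qquad\rho=\rho(n),\qquad\kappa=\min\{1/(3K),c_0^2/4\}.$$

**Step 2.** We discard the windows with large loss. Let $\bar a(n)$ be the mean of $a(x_k,x_l)$ over $n\le k,l<n+3h$. By (12) and (6),

$$\sum_n\bar a(n)\le2\mathcal E,\qquad\Gamma(n):=D(\bar P_{3h}(n),\bar P_{3h}(n))\le C\rho(n)\bar a(n).$$

Put $\varphi(n)=\rho(n)^{3/2}/h$ if $n\in\mathcal N$ and $\bar a(n)\le128(\mathcal E/M)\rho(n)^{3/2}/h$. Put $\varphi(n)=0$ otherwise. The terms removed from (16) add up to at most $M/64$. Hence $\sum_n\varphi(n)\ge M/64$, and

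$$\Gamma(n)\le C\,\frac{\mathcal E}{M}\,\frac{\rho(n)^{5/2}}{h}\qquad\text{whenever }\varphi(n)>0.\tag{17}$$

**Step 3.** We link one of the remaining windows to the mean of the whole cycle. Let $H_j=3hB^{m-j}$ for $0\le j\le m$. For $1\le j\le m$ and $0\le i<B$ put

$$\tau_j(n)=\Delta_{H_{j-1}}(n)+N^{-2},\qquad\pi_j(n,i)=\tau_j(n)\,\|W_{H_j}(n+iH_j)-W_{H_{j-1}}(n)\|.$$

Since $\tau_j\le3$, (14) gives $\sum_n\tau_j(n)^3\le CH_{j-1}M$. By (11), (14) and Hölder's inequality, for every $H$ and every shift $u$,

$$\sum_n\tau_j(n)\|W_H(n+u)\|\le C(H_{j-1}/H)^{1/3}M+3\mathcal E.$$

In particular, $\sum_n\pi_j(n,i)\le CB^{1/3}M$.

Let $\Lambda=C_2B^{1/3}$. Define $\psi_m=\Lambda\varphi$ and, recursively,

$$\psi_{j-1}(n)=\frac1{(2d+3)B}\sum_{i=0}^{B-1}\big(\psi_j(n+iH_j)-\pi_j(n,i)\big).$$

If $C_2\ge5$ is large enough, then

$$\sum_n\psi_0(n)\ge(2d+3)^{-m}\Lambda M/64-CmB^{1/3}M\ge(1+\nu^{-1})M.$$

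Choose $n_0$ with $Q_0:=\psi_0(n_0)\ge(1+\nu^{-1})M/N$. Since $N$ divides $H_0$, the point $P_0=\bar P_{H_0}(n_0)$ is the mean over a period. So (C1) follows from (13).

Suppose that $n_{j-1}$ has been chosen, with $P_{j-1}=\bar P_{H_{j-1}}(n_{j-1})$ and $Q_{j-1}=\psi_{j-1}(n_{j-1})>0$. The vector $(P_{j-1},(2d+3)Q_{j-1})\in\mathbb R^{2d+2}$ is the mean of the $B$ vectors

$$\big(\bar P_{H_j}(n_{j-1}+iH_j),\ \psi_j(n_{j-1}+iH_j)-\pi_j(n_{j-1},i)\big).$$

By Carathéodory's theorem it is a convex combination of at most $2d+3$ of them. One of these, with index $i$ and weight $\omega$, contributes at least $Q_{j-1}$ to the last coordinate. Put

$$n_j=n_{j-1}+iH_j,\qquad P_j=\bar P_{H_j}(n_j),\qquad Q_j=\psi_j(n_j),\qquad\tau_j=\tau_j(n_{j-1}).$$

Then $P_{j-1}$ dominates $P_j$ with weight $\omega$, and

$$Q_j\ge Q_{j-1}/\omega+\pi_j(n_{j-1},i).$$

Both $X(P_j)$ and $X(P_{j-1})$ lie in the convex hull of a window of diameter at most $\tau_j$. Hence (C2) holds.

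At the last level, $Q_m=\Lambda\varphi(n_m)>0$. So (C3) and (17) hold at $n_m$, with $\rho=\rho(n_m)$. Condition (C4) holds because $\rho^{1/2}\le5\le\Lambda$.

**Step 4.** We apply Lemma 2.2. Part (i), (17) and $\rho\le18$ give

$$h\ge\frac{M}{C\mathcal E}\ge\frac{C_1B}{C}.$$

The numbers $\rho,\tau_j,Q_j$ lie in $[B^{-2m},CB^{1/3}]$. The configuration is therefore moderate when $C_1$ is large. Part (ii) and (17) now give

$$c_1\frac{\rho^4}{h^2}\le\Gamma Q_m\le CB^{1/3}\,\frac{\mathcal E}{M}\,\frac{\rho^4}{h^2}.$$

For large $C_1$ this contradicts $M>C_1B\mathcal E$. ■

**Lemma 2.5.** *For a cycle as in Lemma 2.4 and $0<\sigma\le1$, at most $CB\mathcal E\sigma^{-4/3}$ indices in a period satisfy $\|Gx_n\|\ge\sigma$. Here $C=C(F,\mathcal R,m)$.*

*Proof.* Let $H=\lceil\sigma^{-1/3}\rceil$ and $\tilde a(n)=H^{-1}\sum_{u=0}^{H-1}a(x_n,x_{n+u})$. By (6),

$$\|Gx_n-W_H(n)\|^2\le C\Delta_H(n)\tilde a(n).$$

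Suppose that $\|Gx_n\|\ge\sigma$. If both $\Delta_H(n)$ and $E_H(n)$ are less than $H\sigma/4$, then $\|W_H(n)\|\le\sigma/2$ by (11), and so $\tilde a(n)\ge\sigma/(CH)$. Thus one of the inequalities

$$\Delta_H(n)\ge H\sigma/4,\qquad E_H(n)\ge H\sigma/4,\qquad\tilde a(n)\ge\sigma/(CH)$$

holds. By (14), the bound $\sum_nE_H(n)\le H\mathcal E$ and (12), the number of such indices is at most

$$C\big((M+\mathcal E)H^{-1/2}\sigma^{-3/2}+\mathcal E\sigma^{-1}+\mathcal EH\sigma^{-1}\big)\le C(M+\mathcal E)\sigma^{-4/3}.$$

Lemma 2.4 completes the proof. ■

## 3. Main Results

We begin with the general estimate. The points $x_n$ in it need not come from any algorithm.

**Theorem 3.1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be an averaged map, definable in an o-minimal structure, with a fixed point $x^*$. Let $p>4/3$ and $R>0$. There is $C$ such that all finite sequences $x_0,\dots,x_N$ with $\|x_n-x^*\|\le R$ satisfy*

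$$\sum_{n=0}^N\|x_n-Fx_n\|^p\le CR^{p-1}\Big(R+\sum_{n=0}^{N-1}\|x_{n+1}-Fx_n\|\Big).\tag{18}$$

*If the structure is polynomially bounded, in particular if $F$ is semialgebraic, then $C$ can be chosen independently of $R$.*

*Proof.* We translate $x^*$ to $0$ and pass to $F_R$, so that the sequence lies in the unit ball. We use Section 2 with $R\in\mathcal R$. The remaining task is to remove the factor $B$ from Lemma 2.5. We do this with widely separated scales, an idea taken from Tao's $\varepsilon$-removal argument [21].

**Step 1.** Cut the sequence, from left to right, into maximal pieces whose internal defects have total norm at most $1$. There are at most $1+\sum\|\xi_n\|$ pieces. Extend each piece by zeros in both directions. It suffices to prove

$$\sum_{n\in\mathbb Z}\|Gx_n\|^p\le C\tag{19}$$

for finitely supported sequences in the unit ball with $\sum_{n\in\mathbb Z}\|\xi_n\|\le3$.

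For $0<\sigma\le1/2$ let $\mathcal L=\{n:\|Gx_n\|\ge\sigma\}$, which we may assume nonempty. As in Lemma 2.3, $\sum_na(x_n,0)\le3$. So (6) gives

$$|\mathcal L|\le C\sigma^{-2}.\tag{20}$$

**Step 2.** We select a block of indices. Fix an integer $k\ge4$ with $4/3+4/k<p$, and put

$$m=k4^k,\qquad B_i=\lceil\sigma^{-2/m}\rceil^{4^i},\qquad N_i=B_i^m\qquad(0\le i\le k).$$

Then $N_{i+1}=N_i^4$, $N_i\ge\sigma^{-2}$ and $2\le B_i\le C\sigma^{-2/k}$.

For $t\in\mathcal L$, let $I_i(t)$ be the block of the form $[jN_i,(j+1)N_i)$ that contains $t$. Let $I_i^+(t)$ be its union with the preceding block. Put

$$L_i(t)=|\mathcal L\cap I_i(t)|,\qquad E_i^+(t)=\sum_{n\in I_i^+(t)}\|\xi_n\|.$$

For each $i$ we have $\sum_{t\in\mathcal L}E_i^+(t)/L_i(t)\le6$. Hence we can fix $t\in\mathcal L$ with

$$E_i^+\le6(k+1)L_i/|\mathcal L|\qquad(0\le i\le k).$$

By (20), $1\le L_0\le\dots\le L_k\le C\sigma^{-2}$. So some $i<k$ satisfies $L_{i+1}\le C\sigma^{-2/k}L_i$. For this $i$,

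$$E_{i+1}^+\le C\sigma^{-2/k}L_i/|\mathcal L|.\tag{21}$$

**Step 3.** We close the block $I_i=[n_1,n_1+N_i)$ into a cycle. Let $\{y_n\}$ be the exact orbit of $F_R$ that agrees with $\{x_n\}$ at the first index of $I_{i+1}^+$. Nonexpansiveness gives $\|x_n-y_n\|\le E_{i+1}^+$ for $n_1\le n\le n_1+N_i$.

The numbers $\|Gy_n\|$ are nonincreasing, and by (4) their squares sum to at most $1/\nu$. At least $N_{i+1}$ terms precede $n_1$. So $\|Gy_n\|\le CN_i^{-2}$ for $n\ge n_1$, and

$$\|x_{n_1+N_i}-x_{n_1}\|\le2E_{i+1}^++C/N_i.$$

The periodic repetition of $\{x_n\}_{n\in I_i}$ is therefore a cycle of period $B_i^m$ and budget $\min\{5,\,3E_{i+1}^++C/N_i\}$, where we take $C\ge1$. Lemma 2.5 and (21) give

$$L_i\le C\sigma^{-4/3-2/k}\big(\sigma^{-2/k}L_i/|\mathcal L|+\sigma^2\big).$$

Dividing by $L_i\ge1$, we get

$$1\le C\sigma^{-4/3-4/k}/|\mathcal L|+C\sigma^{2/3-2/k}.$$

For small $\sigma$ the last term is at most $1/2$, and hence $|\mathcal L|\le C\sigma^{-4/3-4/k}$. For the other values of $\sigma$ this bound follows from (20). Summation over $\sigma=2^{-j}$ proves (19), since $\|Gx_n\|\le2$ and $p>4/3+4/k$. ■

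**Corollary 3.1.** *Let $T$ be a definable maximal monotone operator on $\mathbb R^d$, let $x^*\in S$, and let $p>4/3$. Then Algorithm 2.1 has the following properties.*

[a] *If the structure is polynomially bounded, then (3) holds for all starting points and all errors, with $C=C(T,x^*,c,\lambda,p)$.*

[b] *If $\sum\|e_n\|<\infty$, then $\sum s_n^p<\infty$, and hence $\min_{k\le n}s_k=o(n^{-1/p})$.*

[c] *If $\|x_n-x^*\|\le R$ and $\|e_{n+1}\|\le\varepsilon\le1$ for $n<N$, then*
$$\frac1N\sum_{n<N}s_n\le C\Big(\varepsilon+\frac1N\Big)^{1/p},\qquad C=C(T,x^*,c,\lambda,p,R).$$

*Proof.* By (5), $\|x_n-x^*\|\le\|x_0-x^*\|+\lambda\sum_{k\le n}\|e_k\|$. Parts [a] and [b] follow from (18) and (5), with $R$ given by this bound. Part [c] follows from (18), (5) and Hölder's inequality. ■

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, there is a nonnegative Lipschitz function $V$ on the ball $\|x-x^*\|\le R$ such that*

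$$V(Fx)\le V(x)-\|x-Fx\|^p.$$

*Proof.* We use the available storage construction of Willems [22]. With $C$ as in (18), let $V(x)$ be the supremum of

$$\sum_{n=0}^N\|x_n-Fx_n\|^p-CR^{p-1}\Big(\|x_0-x\|+\sum_{n=0}^{N-1}\|x_{n+1}-Fx_n\|\Big)$$

over all finite sequences in the ball. By (18), $0\le V\le CR^p$. As a supremum of $CR^{p-1}$-Lipschitz functions, $V$ is Lipschitz. The asserted inequality follows by placing $x$ in front of any sequence used for $V(Fx)$. ■

We now introduce the accuracy criterion

$$\|e_{n+1}\|\le\Big(\eta_n+\mu_n\min\Big\{1,\frac{s_n}{1+\|x_n\|}\Big\}^{\theta}\Big)s_n,\qquad\eta_n,\mu_n\ge0.\tag{22}$$

It involves only computed quantities. If $\mu_n=0$, it has the form of (2). If $\eta_n=0$, $\mu_n\to0$ and the iterates are bounded, it amounts to $\|e_{n+1}\|=o(s_n^{1+\theta})$.

**Theorem 3.2.** *Let $T$ be a definable maximal monotone operator on $\mathbb R^d$ with $S\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 2.1 under criterion (22). Suppose that*

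(i) *$\theta>1/3$ and $\mu_n\to0$;*

(ii) *$\sum\eta_n^q<\infty$ for some $q\in(0,4)$;*

(iii) *the structure is polynomially bounded, or $\{x_n\}$ is bounded.*

*Then $\sum\|e_n\|<\infty$, $\sum s_n^p<\infty$ for every $p>4/3$, and $\{x_n\}$ converges to a point of $S$.*

*Proof.* Fix $x^*\in S$. Choose $p\in(4/3,1+\theta]$ so that $p'=p/(p-1)\ge q$. Put

$$r_n=1+\|x_n\|,\qquad\epsilon_k=\Big(\sum_{n\ge k}\eta_n^{p'}\Big)^{1/p'}+\sup_{n\ge k}\mu_n,$$

so that $\epsilon_k\to0$. There are arbitrarily large $k$ such that $r_n\ge r_k/2$ for all $n\ge k$: take an index that nearly attains the infimum of a tail of $\{r_n\}$. Fix such a $k$ with $\epsilon_k\le1/2$. By (5), $s_n\le2\lambda^{-1}\|x_n-Fx_n\|$ for $n\ge k$.

We claim that, if $k$ is large enough, then $\sum_{n=k}^{l-1}\|e_{n+1}\|\le r_k$ for all $l\ge k$. This is trivial for $l=k$. If it holds for $l$, then $x_k,\dots,x_l$ lie within $(3+\|x^*\|)r_k$ of $x^*$. Theorem 3.1 gives

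$$\sum_{n=k}^ls_n^p\le Cr_k^p,$$

where $C$ is independent of $k$ and $l$ by (iii). Since $p-1\le\theta$, criterion (22) and Hölder's inequality yield

$$\sum_{n=k}^l\|e_{n+1}\|\le\epsilon_k\Big(\sum_{n=k}^ls_n^p\Big)^{1/p}+\epsilon_k\Big(\frac2{r_k}\Big)^{p-1}\sum_{n=k}^ls_n^p\le C\epsilon_kr_k.$$

The claim follows by induction once $C\epsilon_k\le1$.

Thus the errors are summable, and Corollary 3.1[b] applies. In particular, $x_n-Fx_n\to0$. For each $z\in S$ we have $\|x_{n+1}-z\|\le\|x_n-z\|+\lambda\|e_{n+1}\|$, so $\|x_n-z\|$ converges. The sequence therefore has a cluster point in $S$, and it converges to that point. ■

The last theorem shows that the thresholds cannot be improved and that definability cannot be dropped.

**Theorem 3.3.** *Consider Algorithm 2.1 with $c=\lambda=1$.*

[a] *For every $p\in(0,4/3)$ there are a semialgebraic maximal monotone operator on $\mathbb R^3$ with a zero and a run of the algorithm with $\sum\|e_n\|<\infty$ and $\sum s_n^p=\infty$.*

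[b] *For every $\theta\in(0,1/3)$ and $q>4$ there are a semialgebraic maximal monotone operator on $\mathbb R^4$ with a zero and a bounded, nonconvergent run such that*
$$\|e_{n+1}\|=o(s_n^{1+\theta}),\qquad\sum(\|e_{n+1}\|/s_n)^q<\infty.$$

[c] *There are a maximal monotone operator on $\mathbb R^2$ with a zero and a run with $\sum\|e_n\|<\infty$ and $\sum s_n^p=\infty$ for every $p\in(0,2)$.*

*Proof.* We identify $\mathbb R^2$ with $\mathbb C$.

**Step 1.** We construct the semialgebraic operators. Let $k>j\ge1$ be integers, and put $\chi(z)=z^{2j}+iz^j$. On the surface $|u|=z^k$, $0\le z\le1$, define

$$T(u,z)=\big(\chi(z)u,\ 3j^2z^{2k-1}\big).$$

Take two points of the surface with $z\ge z'$ and $z>0$. Since $|\chi(z)-\chi(z')|\le3jz^{j-1}(z-z')$,

$$\begin{aligned}\langle\chi(z)u-\chi(z')u',u-u'\rangle&\ge z^{2j}|u-u'|^2-3jz^{j+k-1}(z-z')|u-u'|\\&\ge-\tfrac94j^2z^{2k-2}(z-z')^2.\end{aligned}$$

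The last coordinate contributes at least $3j^2z^{2k-2}(z-z')^2$. Hence $T$ is monotone, and $T(0)=0$.

The map $x+Tx\mapsto x-Tx$ is therefore well defined and nonexpansive. By the definable Kirszbraun theorem [1], a semialgebraic nonexpansive map on a subset of $\mathbb R^3$ has a semialgebraic nonexpansive extension to $\mathbb R^3$. By Minty's correspondence [3], this gives a semialgebraic maximal monotone extension of $T$.

**Step 2.** We construct a run. Define $z_n>0$ by $z_0=1$ and $z_n=z_{n+1}+3j^2z_{n+1}^{2k-1}$. Then $z_n$ decreases to $0$, and $z_{n+1}^{2-2k}-z_n^{2-2k}$ has a finite positive limit. So $z_n\asymp n^{-1/(2k-2)}$.

Choose $u_n$ with $|u_n|=z_n^k$ so that $(1+\chi(z_{n+1}))u_{n+1}$ is a positive multiple of $u_n$. Put $x_n=(u_n,z_n)$ and $e_{n+1}=x_{n+1}+Tx_{n+1}-x_n$, using the values of $T$ from Step 1. With $z=z_{n+1}$,

$$\|e_{n+1}\|=z^k\Big||1+\chi(z)|-(1+3j^2z^{2k-2})^k\Big|=O(z^{k+2j}),$$

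$$s_n=\|Tx_{n+1}-e_{n+1}\|\asymp z^{k+j}.$$

Take $k=2j+1$. Then $\|e_{n+1}\|=O(n^{-1-1/(4j)})$ and $s_n\asymp n^{-(3j+1)/(4j)}$. This proves [a] for large $j$.

**Step 3.** Take $k=2j+2$. Then $\|e_{n+1}\|=O(1/n)$ and $s_n\asymp n^{-(3j+2)/(4j+2)}$. Add a fourth coordinate on which the operator is zero. In that coordinate use errors $\pm1/(n+1)$, with signs chosen so that the partial sums are bounded and do not converge. The two estimates are unchanged, and

$$\|e_{n+1}\|/s_n=O\big(n^{-j/(4j+2)}\big)=O\big(s_n^{j/(3j+2)}\big).$$

This proves [b] for large $j$.

**Step 4.** Let $r_1=1/2$, $\omega_k=r_k^k$, $r_{k+1}=\omega_kr_k/4$ and $\chi_k=\omega_k^2+i\omega_k$. Put $T(0)=0$, and $Tu=\chi_ku$ on the circle $|u|=r_k$. This map is monotone on each circle together with the origin. If $|u|=r_k$ and $|u'|=r_l$ with $l>k$, then

$$\langle Tu-Tu',u-u'\rangle\ge\omega_k^2r_k^2-4\omega_kr_kr_l\ge0.$$

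So $T$ is monotone and has a maximal monotone extension.

Make $\lceil\omega_k^{-2}\rceil$ steps on the $k$-th circle, choosing the arguments as in Step 2. Each has error at most $2\omega_k^2r_k$ and length $\asymp\omega_kr_k$. Then pass to the next circle with an error $O(r_k)$. The errors are summable. The $k$-th circle contributes at least a constant times $r_k^{p-k(2-p)}$ to $\sum s_n^p$, and this tends to infinity when $p<2$. This proves [c]. ■

**Remark 3.1.** Theorem 3.1 applies to the Douglas–Rachford and forward–backward operators with constant admissible step sizes, and to cyclic projections onto finitely many closed convex sets, whenever the data are definable and a fixed point exists. All these maps are averaged [3]. For bounded iterates with errors of size $\varepsilon$, the long-run mean residual is thus $O(\varepsilon^\beta)$ for every $\beta<3/4$. The classical estimate gives $O(\varepsilon^{1/2})$.

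**Remark 3.2.** The constant in Theorem 3.1 comes from an argument by contradiction and is not explicit. Criterion (22) does not require knowing it. We leave open the endpoint cases $p=4/3$, $\theta=1/3$ and $q=4$, as well as the extension to variable parameters $c_n$ and $\lambda_n$.
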